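# Minimax Optimality of Variational Laplace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Laplace is a standard scheme for fitting nonlinear models in neuroimaging. Its derivation is heuristic, and fixed-dimensional asymptotics have given no reason to prefer it to the classical Laplace approximation. We show that a reason appears when the number $d$ of parameters grows with the number $n$ of observations. Consider $y=f(\theta)+e$, where $f$ is stable with bounded curvature and $e$ is Gaussian with covariance $Q(\lambda)$. Two sweeps of variational Laplace estimate $\lambda$ with error $n^{-1/2}+(d/n)^2$, and no estimator has a better worst-case rate, even though $f$ is known. The scheme is also minimax for linear contrasts of $\theta$. It is efficient for $\lambda$ when $d\ll n^{3/4}$, whereas the Laplace approximation fails beyond $n^{1/2}$ and the exact posterior can fail beyond $n^{2/3}$. Finally, for transforms with $s\ge2$ bounded derivatives, the minimax rate is $n^{-1/2}+(d/n)^s$, and a corrected scheme attains it.

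*Keywords:* variational Laplace, variational inference, covariance components, incidental parameters, minimax estimation

## 1 Introduction

Variational Laplace (Friston et al., 2007) approximates a posterior by a product of Gaussians, which are updated in turn. It underlies dynamic causal modelling and many other analyses in cognitive neuroscience. Its updates come from a Taylor expansion of the evidence lower bound in which some terms are dropped, so the theory of variational inference does not apply to it.

Keck (2020) began its frequentist analysis. In fixed dimension, he gave conditions under which its fixed points are consistent and efficient. He also observed that the classical Laplace approximation has the same properties, and asked what justifies the more complicated scheme. He further asked for a treatment of general covariance components and of a single sample with a growing design, and noted that the existence of a fixed point had been assumed.

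Here we treat a single sample with general covariance components, and we analyze the iterates themselves, so that no fixed point is needed. We find that variational Laplace is optimal among all procedures. For transforms of bounded curvature, the errors in the noise parameters compare as follows.

| Procedure | Error beyond $n^{-1/2}$ | Critical dimension |
|---|---|---|
| Classical Laplace | of order $d/n$ | $n^{1/2}$ |
| Exact posterior, free-form mean field | at least $(d/n)^{3/2}$ in the worst case | at most $n^{2/3}$ |
| Variational Laplace | at most $(d/n)^2$ | $n^{3/4}$ |
| Any estimator | at least $(d/n)^2$ in the worst case | at most $n^{3/4}$ |

The last row has no counterpart in linear models, where the fitted directions can simply be projected out.

Section 2 states the scheme and our assumptions, and Section 3 gives examples. Section 4 reviews earlier work. Section 5 presents the results, which Section 6 discusses. The proofs are in Appendix A, and the standard tools they use are in Appendix B.

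## 2 Nonlinear Transform Models

We observe one vector
$$y=f(\theta_0)+e\in\mathbb R^n,\qquad e\sim\mathcal N(0,Q(\lambda_0)),$$
with $\theta_0\in\mathbb R^d$. The noise parameter ranges over a fixed closed cube $\Lambda\subset\mathbb R^k$. The prior on $\theta$ is $\mathcal N(m_\theta,S_\theta)$, and the prior $p(\lambda)$ is a fixed Gaussian restricted to $\Lambda$.

Write $J$ for the Jacobian of $f$, $P=Q^{-1}$ for the precision, and $P_j,P_{jl}$ for its partial derivatives. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean, operator, Frobenius and nuclear norms, and $\dagger$ denotes the pseudoinverse. Throughout,
$$\kappa:=d/n,\qquad \kappa(\ln n)^5\to0 .$$

### 2.1 Variational Laplace

For a symmetric matrix $\widehat Q$, put
$$G(\lambda;\widehat Q)=\tfrac12\ln\det P(\lambda)-\tfrac12\operatorname{tr}\big(P(\lambda)\widehat Q\big)+\ln p(\lambda).$$
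Given a *state* $(\mu_\lambda,\Sigma_\lambda)$, one *sweep* computes
$$
\begin{aligned}
W&=P(\mu_\lambda)+\tfrac12\textstyle\sum_{j,l}(\Sigma_\lambda)_{jl}P_{jl}(\mu_\lambda),\\
\mu_\theta&\in\arg\min_\theta\ (y-f(\theta))^TW(y-f(\theta))+(\theta-m_\theta)^TS_\theta^{-1}(\theta-m_\theta),\\
\Sigma_\theta&=\big(J^TP(\mu_\lambda)J+S_\theta^{-1}\big)^{-1},\\
\mu_\lambda^*&\in\arg\max_{\lambda\in\Lambda}\ G(\lambda;\,rr^T+J\Sigma_\theta J^T),\\
\Sigma_\lambda^*&=-\nabla^2G(\mu_\lambda^*;rr^T)^{-1},
\end{aligned}
$$
where $J=J(\mu_\theta)$ and $r=y-f(\mu_\theta)$. The new state is $(\mu^*_\lambda,\Sigma^*_\lambda)$. These are the updates of Keck (2020, Section 3), with the terms collected.

### 2.2 Assumptions

Fix $B\ge3$ and a smaller cube $\Lambda_0$ concentric with $\Lambda$.

**(A1) Stability.** For all $\theta,\theta'$,
$$B^{-1}|\theta-\theta'|\le\sqrt\kappa\,|f(\theta)-f(\theta')|\le B|\theta-\theta'|.$$

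**(A2) Curvature.** The transform is $C^1$. There are positive semidefinite $M_1,\dots,M_n$ with $\operatorname{tr}M_i\le B$ and $\sum_iM_i\preceq B\kappa^{-1}I$ such that, with $|u|_i^2=u^TM_iu$,
$$|(J(\theta)-J(\theta'))u|^2\le\sum_{i=1}^n|\theta-\theta'|_i^2\,|u|_i^2\qquad\text{for all }\theta,\theta',u.$$

**(A3) Noise.** On $\Lambda$ we have $P\succeq B^{-1}I$. The map $P$ is $C^{k+2}$, and $P$ and its partial derivatives up to that order have norm at most $B$. Moreover, $\|P(\lambda)-P(\lambda')\|_F\ge B^{-1}\sqrt n\,|\lambda-\lambda'|$.

**(A4) Prior and truth.** We have $S_\theta\succeq B^{-1}I$, $|\theta_0-m_\theta|\le B\sqrt d$ and $\lambda_0\in\Lambda_0$.

The scaling corresponds to $n/d$ observations per parameter. Our statements hold along every sequence of models and true parameters satisfying these assumptions, and hence uniformly over them.

Let $\mathcal F$ be the class of transforms satisfying (A1) and (A2). For an integer $s\ge2$, let $\mathcal F_s$ consist of the $C^s$ transforms that satisfy (A1) and
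$$\|D^jf(\theta)\|\le B\sqrt n\,d^{-j/2},\qquad 2\le j\le s.$$
Taking $M_i=(B/d)I$ shows that $\mathcal F_s\subset\mathcal F$.

A state is *admissible* if $\mu_\lambda\in\Lambda$ and $\Sigma_\lambda$ is symmetric with $\|\Sigma_\lambda\|\le(kB)^{-2}$. Then $(2B)^{-1}I\preceq W\preceq 2BI$. In particular, $(\mu_\lambda,0)$ is admissible for every $\mu_\lambda\in\Lambda$.

## 3 Model Examples

**Index models.** Let $f_i(\theta)=\varphi_i(x_i^T\theta)$. Suppose that the $|x_i|$ are bounded, that the eigenvalues of $\sum_ix_ix_i^T$ are of order $n/d$, and that the $\varphi_i'$ are uniformly Lipschitz and lie between two positive constants. Then $f\in\mathcal F$ for large $B$, with $M_i$ proportional to $x_ix_i^T$. This covers dense designs, sparse overlapping designs, and stratified designs, in which each $x_i$ is a coordinate vector.

**Covariance components.** Let $Q(\lambda)=\sum_je^{\lambda_j}\Phi_j$ with bounded positive semidefinite $\Phi_j$. Then (A3) holds for large $B$ if $\sum_j\Phi_j$ and the matrix $(n^{-1}\operatorname{tr}\Phi_j\Phi_l)_{jl}$ are uniformly positive definite. The components need not commute, so the observations may be dependent.

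## 4 Frequentist Properties with Many Parameters

In fixed dimension, Wang and Blei (2019) proved a Bernstein–von Mises theorem for variational inference, and Keck (2020) treated variational Laplace. Growing $d$ brings in the incidental parameter problem of Neyman and Scott (1948). For linear $f$, this problem is solved by restricted maximum likelihood (Jiang, 1996), which Friston et al. (2007) related to variational Laplace.

In nonlinear models, the term $J\Sigma_\theta J^T$ resembles the adjustment of Cox and Reid (1987). For independent strata, Sartori (2003) showed that modified profile likelihoods are valid when $d=o(n^{3/4})$. The exponent $3/4$ is therefore known in that setting, as a property of particular procedures. Bonhomme et al. (2024) obtain corrections of every order when the nuisance parameters enter through blocks of bounded dimension. For general Z-estimators, Lin et al. (2024) justify the jackknife up to $d\approx n^{2/3}$. Lee and Deb (2026) find a transition at $n^{2/3}$ for variational empirical Bayes in linear regression.

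Among lower bounds, Koltchinskii and Zhilova (2018) show that functionals of smoothness $s$ of a Gaussian mean, with known noise, have minimax rate $n^{-1/2}+(d/n)^{s/2}$. Our bound for contrasts of $\theta$ is of this type, whereas the exponent for $\lambda$ is twice as large. Wang et al. (2008) confound the variance with an unknown regression function. Shen (2026) studies minimax estimation of a noise level from one sample, in terms of the covering complexity of the signal law. We know of no earlier determination of the minimax rate for the noise parameters of a known smooth transform.

## 5 Results

### 5.1 Variational Laplace

If $\theta_0$ were known, the score and Fisher information for $\lambda$ would be
$$U_j(\lambda)=\tfrac12\operatorname{tr}(QP_j)-\tfrac12e^TP_je,\qquad \mathcal I_{jl}(\lambda)=\tfrac12\operatorname{tr}(QP_jQP_l).$$
Write $U$ and $\mathcal I$ for their values at $\lambda_0$. By (A3), the eigenvalues of $\mathcal I(\lambda)$ are of order $n$. With $J_0=J(\theta_0)$ and $P_0=P(\lambda_0)$, put $\theta_{\rm lin}=\theta_0+(J_0^TP_0J_0)^{-1}J_0^TP_0e$.

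**Theorem 1.** *Assume (A1)–(A4), and start from any admissible state, which may depend on the data. With probability tending to one, all later states are admissible. Uniformly over all sweeps from the second on, and over all choices of optimizers,*
$$\mu_\lambda^*=\lambda_0+\mathcal I^{-1}U+O_{\mathbb P}\big(\kappa^2+\sqrt d/n\big),\qquad \Sigma_\lambda^*\,\mathcal I=I+o_{\mathbb P}(1),\qquad |\mu_\theta-\theta_{\rm lin}|=O_{\mathbb P}(\kappa\sqrt d).$$

In particular, the theorem applies to every admissible fixed point. For deterministic unit vectors $u$, it gives
$$|\mu_\lambda^*-\lambda_0|=O_{\mathbb P}(n^{-1/2}+\kappa^2),\qquad u^T(\mu_\theta-\theta_0)=O_{\mathbb P}(\sqrt\kappa+\kappa\sqrt d).\tag{1}$$

Each unit linear combination of $\mathcal I^{-1/2}U$ is a centered Gaussian quadratic form with variance one and eigenvalues $O(n^{-1/2})$. It is therefore asymptotically standard normal. Hence, if $d=o(n^{3/4})$,
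$$(\Sigma_\lambda^*)^{-1/2}(\mu_\lambda^*-\lambda_0)\overset d\longrightarrow\mathcal N(0,I).$$
In this range, the credible ellipsoids for $\lambda$ have their nominal asymptotic coverage, and nothing is lost by not knowing $\theta_0$.

### 5.2 A Lower Bound for All Estimators

**Theorem 2.** *Let $s\ge2$, let $Q$ satisfy (A3), and let $u\in\mathbb R^d$ be a unit vector. There are $c>0$ and infinitely differentiable transforms $f_n\in\mathcal F_s$ such that all estimators $\hat\lambda,\hat\theta$ satisfy*
$$\liminf_n\sup_{\theta_0,\lambda_0}\mathbb P\big[|\hat\lambda-\lambda_0|\ge c(n^{-1/2}+\kappa^s)\big]\ge\tfrac14,$$
$$\liminf_n\sup_{\theta_0,\lambda_0}\mathbb P\big[|u^T(\hat\theta-\theta_0)|\ge c(\sqrt\kappa+\kappa^{s/2}\sqrt d)\big]\ge\tfrac14 .$$
*The estimators may be randomized and may use $f_n$. The suprema run over the parameters allowed by (A4).*

With $s=2$, this shows that **both rates in (1) are minimax over $\mathcal F$**. When $d\gg n^{3/4}$, no procedure is uniformly $\sqrt n$-consistent for $\lambda$. The reason is that a surface of bounded curvature can carry exponentially many small bumps, and choosing one at random is indistinguishable from adding noise.

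### 5.3 The Laplace Approximation and the Exact Posterior

The classical Laplace approximation is centered at a joint posterior mode $(\hat\theta_{\rm MAP},\hat\lambda_{\rm MAP})$. We say that the noise scale is *free* if $P(\lambda_0)$ is a linear combination of the $P_j(\lambda_0)$. This holds for the covariance components of Section 3.

**Theorem 3.**

*(i) Assume (A1)–(A4), a free noise scale, and $d/\sqrt n\to\infty$. For some $c>0$, we have $|\hat\lambda_{\rm MAP}-\lambda_0|\ge c\kappa$ with probability tending to one.*

*(ii) Let $n/d$ be an integer and $d/n^{2/3}\to\infty$. There are a stratified model satisfying (A1)–(A4), with $Q=e^\lambda I$, and a constant $c>0$ such that the posterior probability of $\{\lambda\le\lambda_0+c\kappa^{3/2}\}$ tends to zero in probability. The same holds for every solution $q(\theta)q(\lambda)$ of the free-form mean-field equations.*

For $n^{2/3}\ll d\ll n^{3/4}$, the equal-tailed credible intervals of the exact posterior in this model have coverage tending to zero. Those of variational Laplace have the nominal coverage.

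### 5.4 Smoother Transforms

Theorem 2 is sharp for every $s$. To show this, we take $L\ge1$ and define a *correction step* at a value $\tilde\lambda\in\Lambda$.

1. Draw independent $\omega,\omega'\sim\mathcal N(0,Q(\tilde\lambda))$. Let $\tilde\theta$ minimize $|y+L\omega-f(\theta)|$, and let $\tilde f$ be the Taylor polynomial of $f$ at $\tilde\theta$ of degree $s-1$.
2. For $x\in\mathbb C^n$, put $\tau_0=\tilde\theta$ and $\tau_{l+1}=\tau_l+J(\tilde\theta)^\dagger(x-\tilde f(\tau_l))$. Define $\hat x(x)=\tilde f(\tau_{s-1})$.
3. Put $y^-=y-\omega/L+\mathrm i\sqrt{1+L^{-2}}\,\omega'$ and $\tilde r=y^--\hat x(y^-)$. With transposes taken without conjugation, return
$$\tilde\lambda-\tfrac12\,\mathcal I(\tilde\lambda)^{-1}\big(\mathbb E_{\omega'}[\tilde r^TP_j(\tilde\lambda)\tilde r]\big)_{j\le k}.$$

The step combines three known devices. They are Gaussian data splitting (Rasines and Young, 2023), unbiased estimation of a Taylor polynomial around a pilot estimate (Ibragimov et al., 1986), and imaginary noise (Stefanski and Cook, 1995).

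Let $\nu=L^2\kappa$. We define $\hat\lambda_s$ by starting from the output of two sweeps. For $j=4,\dots,2s$, we round the current value to a deterministic grid in $\Lambda$ of mesh $n^{-1/2}+\nu^{j/2}$ and apply a correction step.

**Theorem 4.** *Let $f\in\mathcal F_s$, assume (A3) and (A4), and let $\nu\to0$. Then*
$$\hat\lambda_s=\lambda_0+\mathcal I^{-1}U+O_{\mathbb P}\big(\nu^s+n^{-1/2}(L^{-1}+\sqrt\nu)\big).$$

Taking $L=1$ and using Theorem 2, **the minimax rate for $\lambda$ over $\mathcal F_s$ is $n^{-1/2}+(d/n)^s$**. If $d\ll n^{1-1/(2s)}$, letting $L\to\infty$ slowly makes $\hat\lambda_s$ efficient. If $d\gg n^{1-1/(2s)}$, no estimator is uniformly $\sqrt n$-consistent.

## 6 Discussion

### 6.1 Model Assumptions

We assume Gaussian noise, a fixed number of noise parameters, and global stability of $f$. Unidentifiable transforms are thus excluded. Like Keck (2020), we assume that each optimization within a sweep is solved exactly. Theorem 1 does not assert that the iterates converge, only that all of them are accurate from the second sweep on.

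In the example of Theorem 3(ii), the Jacobian is Lipschitz but not differentiable at the truth. We make no claim about the exact posterior for smoother transforms, or for priors adapted to $f$.

### 6.2 Variational Laplace in Practice

The advantage over the Laplace approximation comes from the term $J\Sigma_\theta J^T$, which restores the $d$ degrees of freedom absorbed by the fit. Because $J$ is evaluated at the fitted value, the term also cancels the leading effect of curvature on the residuals (Lemma A.4).

The second-derivative term in $W$, which is sometimes omitted, plays no role. Omitting it amounts to setting $\Sigma_\lambda=0$ before each sweep, and our proof covers this variant. Model comparison by the free energy is not treated here.

## 7 Conclusion

For nonlinear transform models of bounded curvature, variational Laplace attains the best possible rates for the noise parameters and for linear contrasts. Improving these rates requires further assumptions on the transform. For the noise parameters, each additional bounded derivative gains exactly one factor of $d/n$, until the parametric rate is reached.

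## Appendix A Derivation of Main Results

The positive constants $c,C$ may change from line to line, but do not depend on $n$, $d$ or the model. In A.1–A.3, we write $X\lesssim Y$ or $X=O_{\mathbb P}(Y)$ if $|X|\le K_nY$ with probability tending to one, where $K_n$ is a tight sequence. The bound must hold simultaneously for all admissible states and all optimizers.

### A.1 Standardization

Replace $\theta$ by $t=(J_0^TP_0J_0)^{1/2}(\theta-\theta_0)$ and $y$ by $P_0^{1/2}(y-f(\theta_0))$. The sweep is equivariant under these changes, and $U$ and $\mathcal I$ are invariant. Keeping the names $f,J,P,M_i,e$, we may assume the following.

- We have $y=e\sim\mathcal N(0,I)$ and $P(\lambda_0)=I$, and (A3) holds with other constants.
- We have $f(0)=0$ and $c|t-t'|\le|f(t)-f(t')|\le C|t-t'|$. The matrix $V=J(0)$ satisfies $V^TV=I$.
- The inequality in (A2) holds with $\operatorname{tr}M_i\le C\kappa$ and $\sum_iM_i\preceq CI$. After adding $I/n$, each $M_i$ is positive definite.
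- The prior on $t$ has precision $T$ and mean $m$, with $\|T\|\le C\kappa$ and $|m|\le C\sqrt n$.

Put $a=d/\sqrt n$, so that $a^2=n\kappa^2=d\kappa$. Define
$$N=I-VV^T,\qquad z=V^Te,\qquad\eta=Ne,\qquad |h|_*=\max_i|h|_i,$$
$$\rho(t)=f(t)-Vt,\qquad D(t)=J(t)-V,\qquad R(h)=f(z+h)-f(z)-J(z)h.$$
The vectors $z$ and $\eta$ are independent, and $t=z$ corresponds to $\theta_{\rm lin}$.

Summing (A2) over an orthonormal basis gives
$$\|D(t)\|_F^2\le C\kappa|t|^2.\tag{2}$$
Let $w$ be a centered Gaussian vector in $\mathbb R^d$ with covariance at most $CI$. Then $\mathbb E|w|_i^4\le C\kappa^2$. We have $\rho(z)=\int_0^1D(xz)z\,dx$, so (A2), Cauchy–Schwarz and Gaussian concentration give
$$\mathbb E|\rho(z)|^2+\mathbb E|D(z)w|^2+\mathbb E\|D(z)\|_F^2\le Ca^2,\qquad\mathbb E|w|_*\le C\sqrt{\kappa\ln n}.\tag{3}$$

For an admissible state, put $\Delta=|\mu_\lambda-\lambda_0|+\|\Sigma_\lambda\|$. Then $\Delta\le C$, and both $\|W-I\|$ and $\|P(\mu_\lambda)-I\|$ are at most $C\Delta$.

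### A.2 Preliminary Lemmas

Let $\epsilon_n=\sqrt\kappa(\ln n)^{5/2}$, which tends to zero. Define a seminorm on $\mathbb R^n$, depending on $z$, by
$$\sigma(x)=\frac{|V^Tx|}{\sqrt d}+\frac{|\langle x,\rho(z)\rangle|+|D(z)^Tx|}{a}+\frac1{\epsilon_n}\sup_{|h|\le n}\frac{|\langle x,R(h)\rangle|}{a^2+|h|^2}.$$

**Lemma A.1.** *For deterministic $A$, we have $\mathbb E\sigma(A\eta)\le C\|A\|$. Moreover, $\sigma((W-I)\eta)\lesssim\Delta$.*

*Proof.* Take $\|A\|=1$. The first two terms have bounded expectation by independence and (3).

For the third, we use a chaining argument in the style of Rudelson and Vershynin (2008). For $|h|,|h'|\le\ell$, integrating (A2) along the segment from $h$ to $h'$ gives
$$|R(h)-R(h')|\le C\ell\,|h-h'|_*.$$
Given $z$, this bounds the standard deviation of the increments of the Gaussian process $\langle A\eta,R(h)\rangle$, which vanishes at $h=0$.

We have $|h|_*\le C\sqrt\kappa|h|$. By (3) and (B3), the ball $|h|\le\ell$ has an $x\ell\sqrt\kappa$-net for $|\cdot|_*$ whose cardinality has logarithm at most $C\min\{x^{-2}\ln n,\ d\ln(1+C/x)\}$. Apply (B2), splitting the integral at $x=1/n$, to obtain
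$$\mathbb E\sup_{|h|\le\ell}|\langle A\eta,R(h)\rangle|\le C\ell^2\sqrt\kappa(\ln n)^{3/2}.$$
Summing over the $O(\ln n)$ dyadic radii between $a$ and $2n$ proves the first claim.

By (B5), it follows that $\sup_\lambda\sigma(P_j(\lambda)\eta)$ and $\sup_\lambda\sigma(P_{jl}(\lambda)\eta)$ have bounded expectation. The second claim follows on writing $P(\mu_\lambda)-I$ as an integral along the segment from $\lambda_0$ to $\mu_\lambda$. ∎

**Lemma A.2.** *For deterministic $A$ with $\|A\|\le C$, put $\Gamma_h=D(z+h)V^TA$. Uniformly in $h\in\mathbb R^d$,*
$$X(h):=\eta^T\Gamma_h\eta-\operatorname{tr}(N\Gamma_h)\lesssim\sqrt d+a^2+|h|^2.$$

*Proof.* We use Gaussian decoupling (Arcones and Giné, 1993). Let $\eta'$ be an independent copy of $\eta$, and put $w'=V^TA\eta'$. Jensen's inequality, followed by a rotation of the pair $(\eta,\eta')$ through $\pi/4$, gives
$$\mathbb E\sup_{|h|\le\ell}|X(h)|\le\mathbb E\sup_{|h|\le\ell}|\eta^T\Gamma_h\eta-\eta'^T\Gamma_h\eta'|\le2\,\mathbb E\sup_{|h|\le\ell}|\langle\eta,D(z+h)w'\rangle|.$$
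Given $z$ and $w'$, the last process is Gaussian. By (A2), its increments have variance at most $(h-h')^TM(h-h')$, where $M=\sum_i|w'|_i^2M_i$. We have $\mathbb E\operatorname{tr}M\le Ca^2$. By (B1), and by (3) for the value at $h=0$, the right side is at most $Ca(1+\ell)$.

Now let $\ell_0=(\sqrt d+a^2)^{1/2}\ge\max(1,a)$. The dyadic shell with outer radius $2^j\ell_0$ contributes at most $C2^{-j}$ to $\mathbb E\sup_h|X(h)|/(\ell_0^2+|h|^2)$. Summing over $j\ge0$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Fix an admissible state. Write $t=z+h$ for the updated mean, and put
$$b=a+\Delta\sqrt d\le C\sqrt d,\qquad v=Vh+\rho(t).$$
The residual is then $r=\eta-v$.

**Lemma A.3.** *We have $|h|+|v|\lesssim b$.*

*Proof.* Let $\delta=f(t)-f(z)$. Comparing the objective at $t$ with its value at $z$ gives
$$c|h|^2\le\delta^TW\delta\le2\langle W(\eta-\rho(z)),\delta\rangle-2\langle T(z-m),h\rangle.\tag{4}$$
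Here $|\delta|\le C|h|$ and $|\rho(z)|+|T(z-m)|\lesssim a$. Cauchy–Schwarz first yields $|h|\lesssim\sqrt n$, so $|h|\le n$ with probability tending to one.

Next, $\delta=Vh+D(z)h+R(h)$ and $V^TW\eta=V^T(W-I)\eta$. Lemma A.1 therefore gives
$$\langle W\eta,\delta\rangle\lesssim(\Delta\sqrt d+a)|h|+\epsilon_n(a^2+|h|^2).$$
Insert this in (4) and absorb the term $\epsilon_n|h|^2$ to obtain $|h|\lesssim b$. Finally, $v=\delta+\rho(z)$. ∎

The next lemma contains the cancellation behind the theorem. From now on, $J=J(t)$, $D=D(t)$ and $H=J(J^TP(\mu_\lambda)J+T)^{-1}J^T$. Thus $H$ is the standardized form of $J\Sigma_\theta J^T$.

**Lemma A.4.** *Let $A$ be deterministic and symmetric with $\|A\|\le C$. Put $\mathcal E=\sqrt d+a^2+d\Delta+d\Delta^2\sqrt{\ln n}$. Then*
$$r^TAr=\eta^TA\eta-2\operatorname{tr}(NDV^TA)+O_{\mathbb P}(\mathcal E),\tag{5}$$
$$\operatorname{tr}(AH)=\operatorname{tr}(V^TAV)+2\operatorname{tr}(NDV^TA)+O_{\mathbb P}(\mathcal E),\tag{6}$$
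$$\operatorname{tr}\big(A(rr^T+H)\big)=e^TAe+O_{\mathbb P}(\mathcal E).\tag{7}$$
*In addition, $|r^TAr-e^TAe|+|\operatorname{tr}(AH)|\lesssim d$.*

*Proof.* Note that $a+b^2\le C\mathcal E$. Put $w=V^TA\eta$, so that $|w|\lesssim\sqrt d$ and $A\eta=Vw+NA\eta$. By Lemma A.1,
$$\langle NA\eta,v\rangle=\langle NA\eta,\ \rho(z)+D(z)h+R(h)\rangle\lesssim a+b^2.$$
Consequently,
$$r^TAr=\eta^TA\eta-2\langle Vw,v\rangle+O_{\mathbb P}(a+b^2).\tag{8}$$
A variance computation also gives
$$e^TAe=\eta^TA\eta+\operatorname{tr}(V^TAV)+O_{\mathbb P}(\sqrt d).\tag{9}$$
These two equations imply the last assertion of the lemma, because $b\le C\sqrt d$ and $H$ is bounded with rank $d$.

To evaluate $\langle Vw,v\rangle$, take the inner product of the stationarity equation $J^TWr=T(t-m)$ with $w$. Since $\langle Vw,\eta\rangle=0$, this gives
$$
\begin{aligned}
\langle Vw,v\rangle-\langle Dw,\eta\rangle={}&\langle Vw,(W-I)(\eta-v)\rangle-\langle Dw,Wv\rangle\\
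&+\langle Dw,(W-I)\eta\rangle-\langle w,T(z-m)\rangle-\langle w,Th\rangle.
\end{aligned}
$$
By (A2) and (3),
$$|Dw|\le|D(z)w|+C|w|_*|h|\lesssim a+\sqrt{\kappa\ln n}\;b.$$
We bound the five terms on the right in order.

1. The first is $\lesssim d\Delta$, by Lemma A.1 and $|v|\lesssim\sqrt d$.
2. The second is $\lesssim b^2$.
3. The third is $\lesssim\Delta\sqrt n\,(a+\sqrt{\kappa\ln n}\,b)\lesssim d\Delta+d\Delta^2\sqrt{\ln n}$.
4. Given $z$, the fourth is centered Gaussian with standard deviation $\lesssim a$.
5. The fifth is $\lesssim\kappa\sqrt d\,b\le b^2$.

All five are $\lesssim\mathcal E$. By Lemma A.2, $\langle Dw,\eta\rangle=\operatorname{tr}(NDV^TA)+O_{\mathbb P}(\mathcal E)$. Inserting this in (8) proves (5).

For (6), let $\Pi=JJ^\dagger$ and $\Pi_0=VV^T$. The matrix $H-\Pi$ has rank at most $d$ and norm at most $C(\Delta+\kappa)$, so we may replace $H$ by $\Pi$. From $NJ=ND$ and $V=J-D$ we obtain
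$$N\Pi N=ND(J^TJ)^{-1}D^TN,\qquad N\Pi\Pi_0=NDV^T-NDJ^\dagger DV^T,$$
$$\Pi_0\Pi\Pi_0=\Pi_0-VD^T(I-\Pi)DV^T.$$
Each term containing $D$ twice has nuclear norm at most $C\|D\|_F^2$. This is $\lesssim a^2$, by (2) and $|t|\lesssim\sqrt d$. This proves (6). Adding (5) and (6) and using (9) gives (7). ∎

**Lemma A.5.** *Suppose that $\|\widehat Q-ee^T\|_1\lesssim\sqrt{nd}$, and put $\widehat U=\nabla G(\lambda_0;\widehat Q)$. Uniformly on $\Lambda$,*
$$\|\nabla^2G(\lambda;\widehat Q)+\mathcal I\|\lesssim n(\sqrt\kappa+|\lambda-\lambda_0|).\tag{10}$$
*With probability tending to one, every maximizer $\hat\lambda$ of $G(\cdot;\widehat Q)$ satisfies $c|\widehat U|\le n|\hat\lambda-\lambda_0|\le C|\widehat U|$. Moreover,*
$$\hat\lambda-\lambda_0-\mathcal I^{-1}\widehat U\lesssim\big(\sqrt\kappa+|\widehat U|/n\big)\,|\widehat U|/n.$$

*Proof.* By (B5), $\sup_\lambda|e^T\partial^\alpha P\,e-\operatorname{tr}\partial^\alpha P|\lesssim\sqrt n$ for $|\alpha|\le2$. Hence $G(\cdot;\widehat Q)-G(\cdot;I)$ and its first two derivatives are uniformly $\lesssim\sqrt{nd}$.

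Apart from the prior, whose contribution is bounded, $G(\lambda;I)$ equals $\frac12(\ln\det P-\operatorname{tr}P)$. This function has Hessian $-\mathcal I$ at $\lambda_0$, and its third derivatives are $O(n)$. This proves (10).

The same function lies below its value at $\lambda_0$ by at least $c\|P(\lambda)-I\|_F^2\ge cn|\lambda-\lambda_0|^2$. Thus $|\hat\lambda-\lambda_0|^2\lesssim\sqrt\kappa$, and $\hat\lambda$ is an interior point with probability tending to one. Then $0=\widehat U+\overline{\nabla^2G}\,(\hat\lambda-\lambda_0)$, where the bar denotes the average along the segment. The remaining claims follow from (10). ∎

**Conclusion of the proof.** We have $|r-e|=|f(t)|\lesssim\sqrt d$ and $\|H\|_1\le Cd$. So Lemma A.5 applies to both $rr^T$ and $rr^T+H$. For the latter, Lemma A.4 with $A=P_j(\lambda_0)$ gives
$$\widehat U-U\lesssim\min(d,\mathcal E).$$
Since $|U|\lesssim\sqrt n$, a sweep from any admissible state produces
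$$|\mu_\lambda^*-\lambda_0|\lesssim n^{-1/2}+\kappa,\qquad\Sigma_\lambda^*\,\mathcal I=I+o_{\mathbb P}(1).$$
In particular, the new state is admissible. These bounds hold simultaneously for all admissible inputs, so no constants accumulate over the sweeps.

From the second sweep on, the input therefore has $\Delta\lesssim n^{-1/2}+\kappa$. This gives $\mathcal E\lesssim\sqrt d+a^2$ and $b\lesssim a$. Lemma A.5 now yields the expansion of $\mu_\lambda^*$. Lemma A.3 yields $|h|\lesssim a$, which in the original coordinates reads $|\mu_\theta-\theta_{\rm lin}|\lesssim\sqrt\kappa\,a=\kappa\sqrt d$. ∎

### A.4 Proof of Theorem 2

Here we use the coordinate $t=\kappa^{-1/2}(\theta-m_\theta)$ and leave the noise unchanged. Let $V$ be any $n\times d$ matrix with $V^TV=I$.

For any $f$ satisfying (A1), changing $\lambda$ by $cn^{-1/2}$ or $t$ by $cu$ gives a Kullback–Leibler divergence of at most $Cc^2$. By Pinsker's inequality and (B6), the two bounds hold with the terms $n^{-1/2}$ and $\sqrt\kappa$ alone. If $d<\sqrt n$, these terms dominate, and $f(t)=Vt$ suffices. It remains to obtain the other terms when $d\ge\sqrt n$.

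**Two random codes.** Put $\delta=c_0\kappa^{s/2}$, where $c_0$ will be chosen small. Take $\lambda^0,\lambda^1\in\Lambda_0$ at distance $\delta^2$. Let $C_1$ be a Lipschitz constant for $Q$ in operator norm, and put $Q_*=Q(\lambda^0)+C_1\delta^2I$. For $p\in\{0,1\}$,
$$0\preceq Q_*-Q(\lambda^p)\preceq2C_1\delta^2I.$$
Let $N_0=\lceil e^{3Bd}\rceil$. For each $p$ and each $j\le N_0$, draw independently
$$x_{pj}\sim\mathcal N(0,I_d-uu^T),\qquad\xi_{pj}\sim\mathcal N(0,Q_*-Q(\lambda^p)).$$
Define the mixtures
$$\mathbb M_p=\frac1{N_0}\sum_j\mathcal N\big(Vx_{pj}+\xi_{pj},\,Q(\lambda^p)\big).$$

**The mixtures are close.** This is a soft covering argument (Wyner, 1975). Averaged over the draw, each component of either mixture equals $\mathcal N(0,\Omega)$, where $\Omega=V(I-uu^T)V^T+Q_*$. For scalar $x\sim\mathcal N(0,\gamma)$, a Gaussian integration gives
$$\mathbb E\int\frac{\mathcal N(y;x,1)^2}{\mathcal N(y;0,1+\gamma)}\,dy=1+\gamma.$$
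Diagonalize $\Omega$ and $Q(\lambda^p)$ simultaneously, and use the independence of the components. Then
$$\mathbb E\,\chi^2\big(\mathbb M_p\,\|\,\mathcal N(0,\Omega)\big)=\frac1{N_0}\Big(\frac{\det\Omega}{\det Q(\lambda^p)}-1\Big)\le\frac{e^{B(d+2C_1\delta^2n)}}{N_0}\le e^{-Bd}$$
for large $n$. Hence $\|\mathbb M_0-\mathbb M_1\|_{TV}\to0$ in probability.

**The code points are separated.** The difference of two of the $x_{pj}$ is $\mathcal N(0,2I)$ on $u^\perp$. Bounding its density by the maximum shows that its length is at most $2\beta\sqrt d$ with probability at most $(4e\beta^2)^{(d-1)/2}$. Choose $\beta=\beta(B)>0$ so small that a union bound over all pairs tends to zero.

By (B4) and another union bound, $|x_{pj}|\le C\sqrt d$ and $|\xi_{pj}|\le C\delta\sqrt n$ for all $p,j$, with probability tending to one. For each large $n$, fix a realization with these properties and with $\|\mathbb M_0-\mathbb M_1\|_{TV}\to0$.

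**One transform through both codes.** Let $\chi$ be a smooth function on $\mathbb R$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Put $t_{pj}=x_{pj}+p\,\delta\sqrt n\,u$, and define
$$f_n(t)=Vt+\sum_{p,j}\chi\Big(\frac{|t-t_{pj}|^2}{\beta^2d}\Big)\big(\xi_{pj}-p\,\delta\sqrt n\,Vu\big).$$
The bumps have disjoint supports, so $f_n(t_{pj})=Vx_{pj}+\xi_{pj}$.

The derivatives of $x\mapsto\chi(|x|^2)$ have operator norms bounded independently of $d$. For $1\le l\le s$, the $l$-th derivative of the sum of bumps therefore has norm at most
$$C\delta\sqrt n\,(\beta\sqrt d)^{-l}=Cc_0\beta^{-l}\kappa^{(s-l)/2}n^{(1-l)/2}\le\tfrac12n^{(1-l)/2},$$
if $c_0$ is small. In the coordinate $\theta$, this shows that $f_n\in\mathcal F_s$. Since $|t_{pj}|\le C\sqrt d$, all code points satisfy (A4) for large $n$.

If $\lambda=\lambda^p$ and $t$ is uniform on $\{t_{pj}\}_j$, the data have law $\mathbb M_p$. Between $p=0$ and $p=1$, the parameter $\lambda$ changes by $c_0^2\kappa^s$, and $u^T\theta$ changes by $\delta\sqrt{n\kappa}=c_0\kappa^{s/2}\sqrt d$. An application of (B6) completes the proof. ∎

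### A.5 Proof of Theorem 3

**Part (i).** We use the coordinates of A.1. The mode $\hat\theta_{\rm MAP}$ is a mean update for the admissible state $(\hat\lambda_{\rm MAP},0)$, and $\hat\lambda_{\rm MAP}$ maximizes $G(\cdot;rr^T)$. The last assertion of Lemma A.4, together with Lemma A.5, gives $\Delta\lesssim n^{-1/2}+\kappa$.

Apply (5) with $A=I$. The trace term vanishes because $V^TN=0$, so
$$|r|^2=|\eta|^2+O_{\mathbb P}(\sqrt d+a^2)=n-d+o_{\mathbb P}(d).$$
By assumption, $\sum_j\gamma_jP_j(\lambda_0)=I$ for some $\gamma\in\mathbb R^k$, and (A3) forces $|\gamma|\le C$. For $\widehat Q=rr^T$ we obtain
$$\gamma^T\widehat U=\tfrac12(n-|r|^2)+O(1)=\tfrac12d+o_{\mathbb P}(d).$$
The inequality $n|\hat\lambda-\lambda_0|\ge c|\widehat U|$ of Lemma A.5 proves the claim.

**Part (ii).** Let $\psi(0)=0$ and $\psi'(x)=2-e^{-|x|}$, and put $\varphi=\psi^{-1}$. Consider
$$y_{ji}=\varphi(\theta_j)+e_{ji},\qquad j\le d,\quad i\le n/d,$$
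with $Q=e^\lambda I$, $\Lambda=[-1,1]$, prior $\theta\sim\mathcal N(0,I)$, and truth $\theta_0=0$, $\lambda_0=0$. The derivative $\varphi'$ is $1$-Lipschitz with values in $[1/2,1]$, so (A1)–(A4) hold.

The prior density of $\varphi(\theta_j)$ is $p_0(x)=\mathcal N(\psi(x);0,1)\psi'(x)$. Its distributional second derivative is a bounded function plus a point mass of size $2p_0(0)$ at zero. Let $p_v=p_0*\mathcal N(0,v)$. Write $\bar y_j$ for the stratum means and $\mathrm{RSS}$ for the within-stratum sum of squares. Up to a constant, the log marginal likelihood of $\lambda$ is
$$\mathcal L(\lambda)=-\tfrac12(n-d)\lambda-\tfrac12e^{-\lambda}\mathrm{RSS}+\sum_j\ln p_v(\bar y_j),\qquad v=\kappa e^\lambda.$$
The heat equation gives
$$\partial_\lambda p_v=\tfrac v2p_v''=v\,p_0(0)\,\mathcal N(\cdot\,;0,v)+O(\kappa).$$

The $\bar y_j$ are independent $\mathcal N(0,\kappa)$. Hence $p_v(\bar y_j)\to p_0(0)$ in probability, uniformly in $j$ and $\lambda$. With probability tending to one, at least half of the means satisfy $|\bar y_j|\le\sqrt\kappa$, and for these $v\,\mathcal N(\bar y_j;0,v)\ge c\sqrt\kappa$. Also, $\mathrm{RSS}=n-d+O_{\mathbb P}(\sqrt n)$.

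Put $\beta=\kappa^{3/2}$, so that $d\sqrt\kappa=n\beta\gg\sqrt n$. For some $c_1>0$, with probability tending to one, $\mathcal L'(\lambda)\ge\frac12(n-d)(e^{-\lambda}-1)+c_1n\beta$ on $\Lambda$. Therefore
$$\mathcal L'(\lambda)\ge\tfrac12c_1n\beta\qquad\text{for }-1\le\lambda\le c_1\beta.\tag{11}$$
Shifting any $\lambda\le c_1\beta/2$ to the right by $c_1\beta/2$ thus multiplies the posterior density by at least $e^{cn\beta^2}$. The posterior mass of $\{\lambda\le c_1\beta/2\}$ is at most $e^{-cn\beta^2}$, which tends to zero.

For the mean-field statement, define $\bar\lambda\in\Lambda$ by $e^{-\bar\lambda}=\mathbb E_qe^{-\lambda}$. The mean-field equations are
$$q(\theta)=p(\theta\mid y,\bar\lambda),\qquad q(\lambda)\propto p(\lambda)\exp\big(-\tfrac12n\lambda-\tfrac12Ze^{-\lambda}\big),\qquad Z=\mathbb E_q|y-f(\theta)|^2.$$
Differentiating the marginal likelihood under the integral gives $Z=e^{\bar\lambda}(n+2\mathcal L'(\bar\lambda))$.

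With probability tending to one, $Z\ge\mathrm{RSS}\ge n/2$, so $(\ln q)''(\lambda)\le-cn$. The mode of $q(\lambda)$ is then within $O(1/n)$ of the point $\lambda'$ of $\Lambda$ nearest to $\ln(Z/n)$. By (B7), $\mathbb E_q(\lambda-\lambda')^2\le C/n$, and hence $|\bar\lambda-\lambda'|\le Cn^{-1/2}$.

If $\bar\lambda\le c_1\beta$, then (11) gives $\lambda'\ge\bar\lambda+\ln(1+c_1\beta)$. This is impossible for large $n$, because $\beta\gg n^{-1/2}$. Thus $\bar\lambda>c_1\beta$, and Chebyshev's inequality gives $q(\lambda\le c_1\beta/2)\to0$. ∎

### A.6 Proof of Theorem 4

Use the coordinate $t=\kappa^{-1/2}(\theta-\theta_0)$, and translate so that $f(0)=0$. Then $f$ is bi-Lipschitz and $\|D^jf\|\le Bn^{(1-j)/2}$ for $1\le j\le s$. We first analyze one step at a deterministic $\tilde\lambda$ with $\Delta:=|\tilde\lambda-\lambda_0|=O(\sqrt\nu)$. Write $\tilde Q=Q(\tilde\lambda)$, $Q_0=Q(\lambda_0)$ and $e^+=e+L\omega$.

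**The pilot estimate.** The pilot $\tilde t$ satisfies $c|\tilde t|^2\le|f(\tilde t)|^2\le2\langle e^+,f(\tilde t)\rangle$. By (B1),
$$\mathbb E\sup_{|t|\le\ell}\langle e^+,f(t)\rangle\le CL\ell\sqrt d.$$
Markov's inequality gives $\mathbb P[\ell/2<|\tilde t|\le\ell]\le CL\sqrt d/\ell$. Summing over dyadic $\ell$, the event $\mathcal A=\{|\tilde t|\le K\sqrt{n\nu}\}$ has probability at least $1-C/K$. This event depends only on $e^+$. We work on it, and let constants depend on $K$.

**The polynomial fit.** Put $\tilde J=J(\tilde t)$. Then $\hat x(x)=g(\tilde J^\dagger x)$ for a polynomial $g$ on $\mathbb C^d$.

After its argument and value are divided by $\sqrt n$, the polynomial $\tilde f$ has bounded degree and coefficient tensors of bounded norm. This property is preserved by a fixed number of sums, compositions and bounded linear maps, and by complexification. Hence
$$\|Dg(w)\|+\sqrt n\,\|D^2g(w)\|\le C(1+|w|/\sqrt n)^C.\tag{12}$$

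Taylor's theorem gives $|\tilde f(0)|\le C\sqrt n\,\nu^{s/2}$. It also gives $\|D\tilde f-\tilde J\|\le C\sqrt\nu$ on any ball of radius $O(\sqrt{n\nu})$ about zero. At $x=0$, the recursion reads $\tau_{l+1}=-\tilde J^\dagger(\tilde f(\tau_l)-\tilde J\tau_l)$. Therefore
$$|\tau_{l+1}|\le C\sqrt n\,\nu^{s/2}+C\sqrt\nu\,|\tau_l|.$$
Since $|\tau_0|\le K\sqrt{n\nu}$, we conclude that
$$|g(0)|=|\tilde f(\tau_{s-1})|\le C\sqrt n\,\nu^{s/2}.\tag{13}$$

**Removing the bias.** Let $A$ be deterministic, symmetric and bounded. Write $\zeta=y^-$. Then $\tilde r^TA\tilde r=\zeta^TA\zeta+\Psi(\zeta)$, where
$$\Psi(x)=-2x^TA\hat x(x)+\hat x(x)^TA\hat x(x).$$
A direct calculation gives
$$\mathbb E_{\omega'}[\zeta^TA\zeta]=e^TAe-\operatorname{tr}(A\tilde Q)+O_{\mathbb P}(\sqrt n/L).\tag{14}$$

To treat $\Psi$, put $e^\circ=e-Q_0\tilde Q^{-1}\omega/L$. This vector is uncorrelated with $e^+$, and so independent of it. Its covariance is $Q^\circ=Q_0+L^{-2}Q_0\tilde Q^{-1}Q_0$. Define
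$$\zeta^\circ=e^\circ+\mathrm i\,(Q^\circ)^{1/2}\tilde Q^{-1/2}\omega'.$$
Given $e^+$, the polynomial $\Psi$ is fixed, and the law of $\zeta^\circ$ is invariant under multiplication by complex numbers of modulus one. Every nonconstant monomial thus has conditional mean zero. By (13),
$$\mathbb E[\Psi(\zeta^\circ)\mid e^+]=\Psi(0)=O(n\nu^s).\tag{15}$$

**Fluctuations.** We have
$$\nabla\Psi(x)=-2A\hat x(x)-2(\tilde J^\dagger)^TDg(\tilde J^\dagger x)^TA(x-\hat x(x)).$$
Given $e^+$, the vectors $\tilde J^\dagger\zeta^\circ$ and $Dg(0)^TA\zeta^\circ$ are $O(\sqrt d)$ in every $L^p$. By (12) and (13), in the same sense,
$$|\hat x(\zeta^\circ)|=O(\sqrt{n\nu}),\qquad\|Dg(\tilde J^\dagger\zeta^\circ)-Dg(0)\|=O(\sqrt\kappa).$$
Thus $|\nabla\Psi(\zeta^\circ)|=O(\sqrt{n\nu})$ in $L^2$. By (B4) and (15), $\Psi(\zeta^\circ)=O(n\nu^s+\sqrt{n\nu})$ in $L^1$ on $\mathcal A$.

It remains to replace $\zeta^\circ$ by $\zeta$. The square root is Lipschitz on uniformly positive definite matrices, so the real and imaginary parts of $\zeta-\zeta^\circ$ have covariance at most $C\Delta^2I$. On $\mathcal A$, every vector $x$ satisfies
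$$|\tilde J^\dagger x|\le|J(0)^\dagger x|+C\sqrt\nu\,|x|.$$
Together with (12) and (13), this gives, in every $L^p$ on $\mathcal A$,
$$|\hat x(\zeta)|=O(\sqrt{n\nu}),\qquad|\hat x(\zeta)-\hat x(\zeta^\circ)|=O(\Delta\sqrt{n\nu}).$$
Hence $\Psi(\zeta)-\Psi(\zeta^\circ)=O(n\Delta\sqrt\nu)$ in $L^1$ on $\mathcal A$. Averaging over $\omega'$ preserves these $L^1$ bounds. Since $K$ was arbitrary, (14) yields
$$\mathbb E_{\omega'}[\tilde r^TA\tilde r]=e^TAe-\operatorname{tr}(A\tilde Q)+O_{\mathbb P}\big(\sqrt n/L+\sqrt{n\nu}+n\nu^s+n\Delta\sqrt\nu\big).$$

**Iteration.** For $A=P_j(\tilde\lambda)$, the leading term is $-2U_j(\tilde\lambda)$. By (A3),
$$U(\tilde\lambda)=U-\mathcal I\cdot(\tilde\lambda-\lambda_0)+O_{\mathbb P}(\sqrt n\Delta+n\Delta^2),\qquad\|\mathcal I(\tilde\lambda)-\mathcal I\|\le Cn\Delta.$$
Both $\Delta$ and $n^{-1/2}$ are $O(\sqrt\nu)$. The step therefore returns
$$\lambda_0+\mathcal I^{-1}U+O_{\mathbb P}\big(\nu^s+n^{-1/2}(L^{-1}+\sqrt\nu)+\Delta\sqrt\nu\big).\tag{16}$$

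We pass to random inputs by Le Cam's discretization device. Suppose that the input to step $j$ has error $O_{\mathbb P}(\Delta_j)$, where $\Delta_j=n^{-1/2}+\nu^{j/2}$. With probability arbitrarily close to one, its rounded value lies among a bounded number of deterministic points within $O(\Delta_j)$ of $\lambda_0$. A union bound shows that (16) holds with $\Delta=\Delta_j$.

The supposition holds for $j=4$ by Theorem 1. For $j<2s$, equation (16) carries it from $j$ to $j+1$. At $j=2s$, equation (16) is the assertion. ∎

## Appendix B Auxiliary Material

Proofs of (B1)–(B4) can be found in Ledoux and Talagrand (1991) and Boucheron et al. (2013). For (B6), see Tsybakov (2009).

**(B1) Sudakov–Fernique.** Let $Y$ be a centered Gaussian process with $\mathbb E(Y_h-Y_{h'})^2\le(h-h')^TM(h-h')$. Comparison with a linear process gives $\mathbb E\sup_{|h|\le\ell}|Y_h-Y_0|\le2\ell\sqrt{\operatorname{tr}M}$.

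**(B2) Dudley's bound.** A centered Gaussian process satisfies $\mathbb E\sup_h|Y_h-Y_0|\le C\int_0^\infty\sqrt{\ln\mathsf N(x)}\,dx$. Here $\mathsf N(x)$ is the covering number of its index set in the metric $\|Y_h-Y_{h'}\|_{L^2}$.

**(B3) Covering numbers.** Let $|\cdot|_*\le K|\cdot|$ be a norm on $\mathbb R^d$, and let $\gamma$ be standard Gaussian. The covering numbers of the Euclidean unit ball in this norm satisfy the dual Sudakov bound $\ln\mathsf N(x)\le C(\mathbb E|\gamma|_*)^2/x^2$ and the volumetric bound $\ln\mathsf N(x)\le d\ln(1+2K/x)$.

**(B4) Gaussian concentration and Poincaré inequality.** For $1$-Lipschitz $F$, we have $\mathbb P[F(\gamma)>\mathbb EF(\gamma)+x]\le e^{-x^2/2}$. For smooth $F$, we have $\operatorname{Var}F(\gamma)\le\mathbb E|\nabla F(\gamma)|^2$.

**(B5) Suprema over a cube.** For a vector-valued $C^k$ function $F$ on $\Lambda$ and any seminorm $\sigma$,
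$$\sup_\Lambda\sigma(F)\le C\sum_{\alpha\in\{0,1\}^k}\int_\Lambda\sigma(\partial^\alpha F),$$
where $C$ depends only on $\Lambda$. This follows by applying the fundamental theorem of calculus in each coordinate.

**(B6) Le Cam's method.** Suppose that two priors give a target fixed values at distance $2x$, and induce the data laws $\mathbb M_0,\mathbb M_1$. Then every estimator errs by at least $x$, at some parameter in their supports, with probability at least $\frac12(1-\|\mathbb M_0-\mathbb M_1\|_{TV})$.

**(B7) Strong log-concavity.** If a density $q$ on an interval has $(\ln q)''\le-K$ and mode $\lambda_*$, then $\mathbb E_q(\lambda-\lambda_*)^2\le1/K$. Indeed, $K(\lambda-\lambda_*)^2\le-(\lambda-\lambda_*)(\ln q)'$, and integration by parts bounds the mean of the right side by one.
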